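\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tx}{\tilde x}
\newcommand{\ts}{\tilde s}
\newcommand{\tz}{\tilde z}
\newcommand{\tg}{\tilde\gamma}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{Limits on the acceleration of the inexact symmetric proximal ADMM for problems with a strongly convex augmented Lagrangian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
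Adona and Gon\c calves proposed an inexact symmetric proximal alternating direction method of multipliers (ADMM) with a penalty $\beta$ and two acceleration parameters $\tau$ and $\theta$, and proved that its best residual is $\cO(1/\sqrt k)$. We determine how far this rate can be improved, and how much the two parameters can accelerate the method, on problems with a saddle point and a strongly convex augmented Lagrangian. The main result is a lower bound, with a matching upper bound, that holds on every such problem and for all admissible parameters and errors. After $k$ iterations, the augmented dual gap equals that of the standard ADMM with penalty $(\tau+\theta)\beta$ up to $\cO(\cE_0/\sqrt k)$, where $\cE_0$ is the initial dual gap plus the squared initial primal error. For $\tau+\theta>1$, an example shows that the order of this remainder is optimal. We also prove that the last residual is $\cO(1/k)$ for every penalty, show that this order is optimal, and find the exact leading term of the worst-case dual gap. The hidden constants depend only on $\tau$, $\theta$, the error tolerances and a condition number.
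\end{abstract}

\section{Introduction}\label{sec:int}

All spaces in this paper are Euclidean, with inner product $\inner{\cdot}{\cdot}$ and norm $\norm{\cdot}$. For a symmetric positive semidefinite matrix $Q$, we write $\inner{a}{a'}_Q:=\inner{Qa}{a'}$ and $\norm{a}_Q:=\inner{a}{a}_Q^{1/2}$. The transpose of a matrix $A$ is $A^*$, and $\partial$ denotes the convex subdifferential.

We are interested in the problem
\begin{equation}\label{optl}
\min\{f(x)+g(y): Ax+By=b\},
\end{equation}
with $f$ and $g$ proper, closed and convex. We abbreviate $s:=(x,y)$, $F(s):=f(x)+g(y)$ and $Es:=Ax+By$, and denote the optimal value by $F_{\rm opt}$. For $t\ge0$, let
\[
\cL_t(s,\gamma):=F(s)-\inner{\gamma}{Es-b}+\frac t2\norm{Es-b}^2,\qquad
\Theta_t(\gamma):=F_{\rm opt}-\inf_s\cL_t(s,\gamma)\ge0
\]
be the augmented Lagrangian and the augmented dual gap. The augmented Lagrangian method (ALM) with penalty $h>0$ computes
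\begin{equation}\label{alm}
s_k'\in\arg\min_s\cL_h(s,\xi_{k-1}),\qquad \xi_k:=\xi_{k-1}-h(Es_k'-b).
\end{equation}
The standard ADMM \cite{GM76,GlM75} replaces the joint minimization by one minimization in $x$ followed by one in $y$. The symmetric ADMM \cite{HMY} updates the multiplier after each of them, with stepsizes $\tau\beta$ and $\theta\beta$, where $\beta$ is the penalty.

Adona and Gon\c calves \cite{AG} introduced a proximal version of the symmetric ADMM whose first subproblem is solved up to a relative error. They proved an $\cO(1/\sqrt k)$ bound for the smallest of the first $k$ residuals, and an $\cO(1/k)$ ergodic bound. In their image restoration experiments, good choices of $(\tau,\theta)$ almost halve the number of iterations. Their tables also contain a regularity: on each image, the number of iterations is roughly proportional to $1/(\tau+\theta)$ (see Section~\ref{sec:num}). This suggests that the three parameters act only through the number
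\[
h:=(\tau+\theta)\beta,
\]
so that the same gain is available from the standard ADMM with a larger penalty.

Let us recall what is known. Without further assumptions, the order $1/\sqrt k$ cannot be improved, even for the standard ADMM; see, e.g., \cite[Theorem~1]{CSYZZ}. Strong convexity gives better rates when the penalty is below a threshold determined by the modulus. Under such a restriction, Davis and Yin \cite{DY} proved that the feasibility residual of the standard ADMM is $o(1/k)$, and they asked whether the corresponding stepsize threshold for Douglas--Rachford splitting can be enlarged \cite[Remark~3.1]{DY}; see also \cite{GOSB}. Zamani, Abbaszadehpeivasti and de Klerk \cite{ZAK} found exact worst-case bounds for restricted penalties. Liu and Hu \cite{LH} recently gave sharp last-iterate objective bounds for Douglas--Rachford splitting with restricted stepsizes, allowing additive errors. These worst-case results concern $(\tau,\theta)=(0,1)$, and they do not compare two methods on a given problem. Relaxation is known to act as a change of time in continuous models of the ADMM, obtained by letting the penalty tend to infinity \cite{FRV,YZLS}. Hong and Luo \cite{HL} analyzed the ADMM as an approximate dual ascent method when the dual stepsize is small. For ordinary stepsizes, Eckstein and Yao \cite{EY} caution against viewing the ADMM as an approximate ALM.

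Our goal is to prove the law suggested by the tables of \cite{AG}, with no restriction on the penalty and on the whole parameter domain of \cite{AG}. We assume that \eqref{optl} has a saddle point and that its augmented Lagrangian is strongly convex in $s$. The latter holds, for instance, if $f$ is strongly convex and $B$ is injective. Let $d_0$ be the squared initial distance to the saddle points used in \cite{AG}. Let $\cE_0$ be the initial dual gap plus the squared initial primal error; it is $\cO(d_0)$, and can be arbitrarily smaller than $d_0$. We prove the following, with constants that depend on $\tau$, $\theta$, the error tolerances and a condition number $\kappa$.
\begin{itemize}
\item On every problem, and for all admissible errors, the multipliers $\gamma_k$ of the method satisfy
\begin{equation}\label{intro}
|\Theta_h(\gamma_k)-\Theta_h(\bar\gamma_k)|\le \frac{C\cE_0}{\sqrt k},
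\end{equation}
where $\bar\gamma_k$ is generated from the same initial point by either the ALM or the standard ADMM with penalty $h$. At a fixed penalty, the speed-up over the standard ADMM is the factor $\tau+\theta<2$, up to the same remainder (Theorem~\ref{th:main} and Corollary~\ref{cor:admm}). For $\tau+\theta>1$, the order of the remainder is optimal (Proposition~\ref{pr:ex}(b)).
\item The last residual is $\cO(\sqrt{d_0}/k)$, and this order is optimal even for the best residual (Theorem~\ref{th:last} and Proposition~\ref{pr:ex}(a)).
\item The worst-case dual gap is $(1+o(1))d_1/(4k)$, where $d_1$ is the value of the Lyapunov function of \cite{AG} after the first iteration (Theorem~\ref{th:const} and Proposition~\ref{pr:ex}(a)).
\end{itemize}
We know of no earlier problem-by-problem bound of the form \eqref{intro}.

Section~\ref{sec:main} recalls the method and proves these results. Section~\ref{sec:num} compares them with the experiments of \cite{AG}, and Section~\ref{sec:fin} lists what remains open.

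\section{The inexact symmetric proximal ADMM under strong convexity}\label{sec:main}

The method of \cite{AG} is the following.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1} (Adona and Gon\c calves).

\smallskip
\textbf{Step 0.} Take $(x_0,y_0,\gamma_0)$, $\beta>0$, $\tilde\sigma,\hat\sigma\in[0,1)$, symmetric matrices $G\succ0$ and $H\succeq0$, and $(\tau,\theta)$ with $-1<\tau<1-\tilde\sigma$, $\tau+\theta>0$ and
\[
(1-\tau^2)(2-\tau-\theta-\tilde\sigma)>(1-\theta)^2(1-\tau-\tilde\sigma).
\]
Repeat Steps 1--3 for $k=1,2,\dots$

\smallskip
\textbf{Step 1.} Find $(\tx_k,u_k)$ such that, with $\tg_k:=\gamma_{k-1}-\beta(A\tx_k+By_{k-1}-b)$,
\[
u_k\in\partial f(\tx_k)-A^*\tg_k,\qquad
\norm{\tx_k-x_{k-1}+G^{-1}u_k}_G^2\le\frac{\tilde\sigma}{\beta}\norm{\tg_k-\gamma_{k-1}}^2+\hat\sigma\norm{\tx_k-x_{k-1}}_G^2 .
\]

\textbf{Step 2.} Put $\gamma_{k-\frac12}:=\gamma_{k-1}-\tau\beta(A\tx_k+By_{k-1}-b)$, and let $y_k$ minimize
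\[
g(y)-\inner{\gamma_{k-\frac12}}{By}+\frac\beta2\norm{A\tx_k+By-b}^2+\frac12\norm{y-y_{k-1}}_H^2 .
\]

\textbf{Step 3.} Put $x_k:=x_{k-1}-G^{-1}u_k$ and $\gamma_k:=\gamma_{k-\frac12}-\theta\beta(A\tx_k+By_k-b)$.
}}
\medskip

Step 0 forces $\tau+\theta<2$. By a \emph{run} we mean a sequence generated either by Algorithm~1, with arbitrary admissible choices in Step~1, or by the standard ADMM. In the latter case we put $(\tau,\theta)=(0,1)$, $G=0$, $H=0$, $\tilde\sigma=\hat\sigma=0$, $\tx_k=x_k$ and $u_k=0$. Every tail of a run is again a run. We write
\[
s_k:=(x_k,y_k),\qquad \ts_k:=(\tx_k,y_k),\qquad z_k:=(s_k,\gamma_k),\qquad \tz_k:=(\ts_k,\tg_k).
\]
The operator $T$ and the matrix $M$ of \cite[Proposition~2.2]{AG} are given, for $z=(s,\gamma)$, by
\begin{equation}\label{def:M}
T(z):=(\partial F(s)-E^*\gamma,\;Es-b),\qquad
\norm{z}_M^2=\norm{s}_P^2+\frac1h\norm{\gamma-\tau\beta By}^2,
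\end{equation}
where $h=(\tau+\theta)\beta$ and $P:=\operatorname{diag}(G,\,H+(1-\tau)\beta B^*B)$. Two assumptions are in force from now on.

\medskip
\noindent\textbf{Assumption 1.} There is a saddle point $z^*=(s^*,\gamma^*)\in T^{-1}(0)$.

\smallskip
\noindent\textbf{Assumption 2.} The function $s\mapsto F(s)+\norm{Es}^2$ is strongly convex.
\medskip

Since $F$ is convex, $\cL_t(\cdot,\gamma)$ is then strongly convex for every $t>0$. Hence $s^*$ is unique, the ALM and the standard ADMM are well defined, and we may fix $\kappa\ge1$ such that
\begin{equation}\label{def:kappa}
s\mapsto F(s)+\frac h2\norm{Es}^2-\frac1{2\kappa}\norm{s}_P^2\quad\text{is convex.}
\end{equation}
We put $\Theta:=\Theta_h$ and
\[
d_0:=\inf_{z^*\in T^{-1}(0)}\norm{z_0-z^*}_M^2,\qquad
\cE_k:=\Theta(\gamma_k)+\norm{s_k-s^*}_P^2,\qquad
\Delta_k:=\norm{\tz_k-z_{k-1}}_M .
\]
Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $\tau,\theta,\tilde\sigma,\hat\sigma$ and $\kappa$. They may change from one occurrence to the next.

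\begin{remark}\label{rem:ass}
(a) Let $f$ be $\mu$-strongly convex, $B$ injective and $H=0$. Since $\norm{By}^2\le2\norm{Ax}^2+2\norm{Es}^2$, Assumption~2 holds and one can take
\[
\kappa=\max\{(\norm G+4\beta\norm A^2)/\mu,\;4/(\tau+\theta)\}.
\]
No smoothness is required, and the dual problem need not be strongly concave.

(b) Replacing $(A,B,b,\gamma,\beta)$ by $(\sqrt hA,\sqrt hB,\sqrt hb,\gamma/\sqrt h,\beta/h)$ maps runs to runs with $h=1$. It does not change $\kappa$, $\Theta(\gamma)$, $\norm z_M$, $\beta\norm{Es-b}^2$ or $h\norm{Es-b}^2$. So we may assume in the proofs that $h=1$, and then $\beta=1/(\tau+\theta)$.
\end{remark}

The usual proof of a last-iterate rate \cite{HY} shows that the residuals decrease. It is not available here, because the error in Step~1 is of the same order as the step. We instead compare the run with ALM sequences over windows of all lengths. Over $N$ iterations of ALM steps of size at most $\alpha$, the deviation that builds up is only $\cO(\sqrt N\alpha)$.

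\subsection{Auxiliary results}\label{sec:aux}

In this subsection $h=1$. By \eqref{def:M}, we have $\norm{By}\le C\norm s_P$, and $\norm z_M$ is comparable to $\norm s_P+\norm\gamma$. We use these facts without comment.

If $r\in T(z)$ and $r'\in T(z')$, then $\inner{r-r'}{z-z'}$ is the inner product of $s-s'$ with the difference of the corresponding subgradients of $F$. Thus \eqref{def:kappa} gives
\begin{equation}\label{sm}
\inner{r-r'}{z-z'}\ge0,\qquad
\norm{s-s'}_P^2\le\kappa\big(\inner{r-r'}{z-z'}+\norm{E(s-s')}^2\big).
\end{equation}
The next proposition is all that we take from \cite{AG}.

\begin{proposition}\label{pr:AG}
Every run satisfies
\[
r_k:=(u_k,v_k,w_k):=M(z_{k-1}-z_k)\in T(\tz_k)\qquad(k\ge1).
\]
There are $\sigma\in[0,1)$ and $c_1,c_2\ge0$, depending only on $\tau,\theta,\tilde\sigma,\hat\sigma$, such that the numbers $\eta_k:=c_1\beta\norm{w_k}^2+c_2\norm{y_k-y_{k-1}}_H^2$ satisfy
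\[
\norm{\tz_k-z_k}_M^2+\eta_k\le\sigma\Delta_k^2+\eta_{k-1}\qquad(k\ge2).
\]
\end{proposition}

\begin{proof}
For Algorithm~1, see \cite[Theorems~2.4 and 2.10]{AG}. For the standard ADMM, the inclusion restates the optimality conditions $A^*\tg_k\in\partial f(x_k)$ and $B^*\gamma_k\in\partial g(y_k)$, and the multiplier update. Put $p_k:=B(y_k-y_{k-1})$. Monotonicity of $\partial g$ gives $\inner{p_k}{w_k}\le0$ for $k\ge2$. Hence
\[
\Delta_k^2=\beta\norm{p_k}^2+\beta\norm{p_k-w_k}^2\ge2\beta\norm{p_k}^2=2\norm{\tz_k-z_k}_M^2,
\]
and we take $\sigma=1/2$ and $c_1=c_2=0$.
\end{proof}

For every $z$ and $k\ge1$, we have the identity
\begin{equation}\label{ident}
\norm{z_k-z}_M^2-\norm{z_{k-1}-z}_M^2=\norm{\tz_k-z_k}_M^2-\Delta_k^2-2\inner{r_k}{\tz_k-z}.
\end{equation}
Therefore, for $k\ge2$,
\begin{equation}\label{fejer}
\norm{z_k-z}_M^2+\eta_k+(1-\sigma)\Delta_k^2+2\inner{r_k}{\tz_k-z}\le\norm{z_{k-1}-z}_M^2+\eta_{k-1}.
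\end{equation}

We will use \eqref{fejer} at points of the set
\[
\cZ:=\{z'=(s',\xi): E^*\xi\in\partial F(s')\}.
\]
For $z'\in\cZ$, put $w':=Es'-b$ and call $\nu(z'):=\sqrt h\norm{w'}$ the \emph{slope} of $z'$. Then $(0,w')\in T(z')$ and $w'\in\partial\Theta_0(\xi)$. The saddle points are the points of $\cZ$ with slope zero.

The ALM iterates $z_i':=(s_i',\xi_i)$, $i\ge1$, belong to $\cZ$. We write $s_i'=(x_i',y_i')$, $w_i':=Es_i'-b$ and $\nu_i:=\nu(z_i')$. We say that the ALM \emph{starts from} $z_0'=(s_0',\xi_0)\in\cZ$ if its initial multiplier is $\xi_0$. It is classical \cite{Ro} that $\Theta_t(\gamma)=\min_\xi\{\Theta_0(\xi)+\norm{\xi-\gamma}^2/(2t)\}$ for $t>0$, that this function is convex and differentiable, and that
\begin{equation}\label{env}
\nabla\Theta(\xi_{i-1})=w_i',\qquad \Theta(\xi_{i-1})=\Theta_0(\xi_i)+\nu_i^2/2 .
\end{equation}
In particular, $\Theta(\gamma)\le\norm{\gamma-\gamma^*}^2/2$, and so $\cE_0\le Cd_0$.

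The following estimates are essentially known; parts (b) and (c) go back to \cite{Br,Gu,THG}. We include the short proof.

\begin{lemma}\label{lm:alm}
The ALM has the following properties.
\begin{itemize}
\item[(a)] $\norm{s_i'-s_{i-1}'}_P^2\le\kappa(\nu_{i-1}^2-\nu_i^2)$ for $i\ge2$, and also for $i=1$ if the ALM starts from $z_0'\in\cZ$. In particular, the slopes are nonincreasing.
\item[(b)] $\sum_{i\ge1}\nu_i^2\le2\Theta(\xi_0)$.
\item[(c)] For all $\bar z=(\bar s,\bar\xi)\in\cZ$ and $i\ge1$, we have $\nu_i\le\nu(\bar z)+\norm{\xi_0-\bar\xi}/i$. Moreover, $\Theta(\xi_i)\le\norm{\xi_0-\gamma^*}^2/(4i)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{sm} and the identity
\[
2\inner{w_i'-w_{i-1}'}{\xi_i-\xi_{i-1}}+\norm{w_i'-w_{i-1}'}^2=\nu_{i-1}^2-\nu_i^2 .
\]
Since $w_i'\in\partial\Theta_0(\xi_i)$, we have
\[
\Theta_0(\xi_{i-1})\ge\Theta_0(\xi_i)+\nu_i^2,\qquad
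\norm{\xi_{i-1}-\bar\xi}^2\ge\norm{\xi_i-\bar\xi}^2+2\big(\Theta_0(\xi_i)-\Theta_0(\bar\xi)\big)+\nu_i^2 .
\]
The first inequality and \eqref{env} give (b). The two inequalities and (a) give, by induction,
\[
2i\big(\Theta_0(\xi_i)-\Theta_0(\bar\xi)\big)+\norm{\xi_i-\bar\xi}^2+i^2\nu_i^2\le\norm{\xi_0-\bar\xi}^2 .
\]
As $\Theta_0(\xi_i)-\Theta_0(\bar\xi)\ge-\nu(\bar z)\norm{\xi_i-\bar\xi}$, the first two terms add up to at least $-i^2\nu(\bar z)^2$. This proves the first claim in (c). For $\bar z=z^*$, we have $\Theta_0(\xi_i)\le\nu_i\norm{\xi_i-\gamma^*}$, so the left-hand side is at least $4i\Theta_0(\xi_i)\ge4i\Theta(\xi_i)$.
\end{proof}

We next relate a single iteration of a run to the set $\cZ$.

\begin{lemma}\label{lm:step}
For every run and every $k\ge1$, the following hold.
\begin{itemize}
\item[(a)] $\norm{z_k-z_{k-1}}_M+\norm{\tz_k-z_k}_M+\norm{w_k}+\sqrt{\eta_k}\le C\Delta_k$. Hence $|\inner{r_k}{z}|\le C\Delta_k\norm z_M$ for all $z$.
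\item[(b)] $\Delta_k\le C\big(\norm{z_{k-1}-z'}_M+\nu(z')\big)$ for all $z'\in\cZ$.
\item[(c)] Let $\hat z_k\in\cZ$ be the result of one ALM step from the multiplier $\gamma_k$. Then $\norm{z_k-\hat z_k}_M\le C\Delta_k$ and $\nu(\hat z_k)=\norm{\nabla\Theta(\gamma_k)}\le C\Delta_k$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) With $p_k=B(y_k-y_{k-1})$ and $w_k=E\ts_k-b$, the updates give
\begin{equation}\label{upd}
\tg_k-\gamma_{k-1}=\beta(p_k-w_k),\qquad \gamma_k-\gamma_{k-1}=\tau\beta p_k-w_k .
\end{equation}
Thus $\Delta_k^2$ is comparable to $\norm{\tx_k-x_{k-1}}_G^2+\norm{y_k-y_{k-1}}_H^2+\norm{p_k}^2+\norm{w_k}^2$. The error condition reads
\begin{equation}\label{err}
\norm{\tx_k-x_k}_G^2\le\tilde\sigma\beta\norm{p_k-w_k}^2+\hat\sigma\norm{\tx_k-x_{k-1}}_G^2 ,
\end{equation}
and (a) follows.

(b) We have $2\inner{x_k-x_{k-1}}{\tx_k-x_{k-1}}_G\ge\norm{\tx_k-x_{k-1}}_G^2-\norm{\tx_k-x_k}_G^2$. Together with \eqref{def:M}, \eqref{upd} and \eqref{err}, this gives
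\begin{align*}
2\inner{r_k}{z_{k-1}-\tz_k}\ge{}&(1-\hat\sigma)\norm{\tx_k-x_{k-1}}_G^2+2\norm{y_k-y_{k-1}}_H^2\\
&+\beta\big[(1-\tau-\tilde\sigma)\norm{p_k-w_k}^2+(1-\tau)\norm{p_k}^2+(1+\tau)\norm{w_k}^2\big]\ge c\Delta_k^2 .
\end{align*}
Let $\delta:=\norm{z_{k-1}-z'}_M$. Monotonicity of $T$ gives $\inner{r_k}{\tz_k-z'}\ge\inner{w'}{\tg_k-\xi}$. Therefore
\[
c\Delta_k^2\le\inner{r_k}{z_{k-1}-z'}-\inner{w'}{\tg_k-\xi}\le C\Delta_k\delta+C\nu(z')(\Delta_k+\delta),
\]
which implies (b).

(c) Write $\hat z_k=(\hat s,\gamma_k-\hat w)$, where $\hat w=E\hat s-b=\nabla\Theta(\gamma_k)$. Put $a:=\norm{\ts_k-\hat s}_P$ and $\psi:=\inner{r_k-(0,\hat w)}{\tz_k-\hat z_k}\ge0$. By (a),
\[
\psi+\norm{\hat w}^2=\inner{r_k}{\tz_k-\hat z_k}-\inner{\hat w}{\tg_k-\gamma_k}\le C\Delta_k(a+\norm{\hat w}+\Delta_k).
\]
By \eqref{sm}, $a^2\le C(\psi+\norm{\hat w}^2+\Delta_k^2)$. Hence $a^2+\norm{\hat w}^2\le C\Delta_k(a+\norm{\hat w}+\Delta_k)$. It follows that $a+\norm{\hat w}\le C\Delta_k$, which gives (c).
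\end{proof}

The basic comparison between a run and the ALM is the following.

\begin{proposition}\label{pr:comp}
Let $j\ge0$, and let $z_{j+1}',z_{j+2}',\dots$ be generated by the ALM starting from a point $z_j'\in\cZ$. Put
\[
\delta_i:=\norm{z_i-z_i'}_M,\qquad a_i:=\norm{\ts_i-s_i'}_P,\qquad X_i:=\inner{\tg_i-\xi_i}{B(y_i'-y_{i-1}')}.
\]
Then, for every $k>j$,
\begin{align}
\delta_k^2+\sum_{i=j+1}^k(\Delta_i^2+a_i^2)&\le C\Big(\delta_j^2+\sum_{i=j}^{k-1}\nu_i^2+\Big|\sum_{i=j+1}^kX_i\Big|\Big),\label{comp1}\\
\max_{j\le i\le k}\delta_i+\Big(\sum_{i=j+1}^k\Delta_i^2\Big)^{1/2}&\le C\Big(\delta_j+\sum_{n=1}^{k-j}\frac{\nu_{j+n-1}}{\sqrt n}\Big).\label{comp2}
\end{align}
\end{proposition}

\begin{proof}
For $i>j$, let
\begin{equation}\label{def:psi}
\psi_i:=\inner{r_i-(0,w_i')}{\tz_i-z_i'}\ge0 .
\end{equation}
By \eqref{sm} and Lemma~\ref{lm:step}(a),
\begin{equation}\label{ai}
a_i^2\le C(\psi_i+\Delta_i^2+\nu_i^2).
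\end{equation}
Inequality \eqref{fejer} at $z=z_i'$ reads
\begin{equation}\label{c1}
\delta_i^2+\eta_i+(1-\sigma)\Delta_i^2+2\psi_i\le\norm{z_{i-1}-z_i'}_M^2+\eta_{i-1}-2\inner{w_i'}{\tg_i-\xi_i}.
\end{equation}
We use it for $i\ge j+2$. For $i=j+1$, identity \eqref{ident} and Lemma~\ref{lm:step}(a),(b) show that it holds with $C(\delta_j^2+\nu_j^2)$ in place of $\eta_j$, and we make this replacement.

The vector $e:=z_{i-1}'-z_i'=(s_{i-1}'-s_i',w_i')$ satisfies $\norm e_M\le C\nu_{i-1}$, by Lemma~\ref{lm:alm}(a). Hence
\[
\norm{z_{i-1}-z_i'}_M^2-\delta_{i-1}^2\le2\inner{z_{i-1}-z_i'}{e}_M\le2\inner{\tz_i-z_i'}{e}_M+C\Delta_i\nu_{i-1}.
\]
By \eqref{def:M},
\begin{align*}
\inner{\tz_i-z_i'}{e}_M&=\inner{\ts_i-s_i'}{s_{i-1}'-s_i'}_P+\inner{\tg_i-\xi_i-\tau\beta B(y_i-y_i')}{w_i'+\tau\beta B(y_i'-y_{i-1}')}\\
&\le\inner{\tg_i-\xi_i}{w_i'}+\tau\beta X_i+Ca_i\nu_{i-1}.
\end{align*}
When these estimates are inserted in \eqref{c1}, the terms $\inner{\tg_i-\xi_i}{w_i'}$ cancel. Using \eqref{ai} and Young's inequality to absorb $C(\Delta_i+a_i)\nu_{i-1}$, we obtain
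\[
\delta_i^2+\eta_i+c(\Delta_i^2+a_i^2)\le\delta_{i-1}^2+\eta_{i-1}+2\tau\beta X_i+C\nu_{i-1}^2 .
\]
Summation gives \eqref{comp1}.

To prove \eqref{comp2}, put $t_n:=\nu_{j+n-1}$ and $S:=\sum_{n=1}^{k-j}t_n/\sqrt n$. Let $N\le k-j$ be a power of two. Since $t_n$ is nonincreasing, both
\[
\Big(\sum_{N\le n<2N}t_n^2\Big)^{1/2}\quad\text{and}\quad\sum_{N\le n<2N}(t_n^2-t_{n+1}^2)^{1/2}
\]
are at most $\sqrt Nt_N$, the second by the Cauchy--Schwarz inequality. Also $\sqrt Nt_N\le2\sum_{N/2<n\le N}t_n/\sqrt n$. Summing over $N$ yields
\[
\sum_{i=j}^{k-1}\nu_i^2\le4S^2,\qquad\sum_{i=j+1}^k(\nu_{i-1}^2-\nu_i^2)^{1/2}\le2S .
\]
Let $Y$ be the left-hand side of \eqref{comp2}. By Lemmas~\ref{lm:alm}(a) and \ref{lm:step}(a), $|X_i|\le CY(\nu_{i-1}^2-\nu_i^2)^{1/2}$ for $j<i\le k$. Applying \eqref{comp1} with each final index up to $k$, we get $Y^2\le C(\delta_j^2+S^2+YS)$, which implies \eqref{comp2}.
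\end{proof}

For $\alpha\ge0$, define the distance from $z_j$ to the points of slope at most $\alpha$:
\[
\varrho_j(\alpha):=\inf\{\norm{z_j-z'}_M: z'\in\cZ,\ \nu(z')\le\alpha\}.
\]
It is finite and nonincreasing in $\alpha$. The next lemma shows that it grows slowly with $j$, and that it can be reduced at the price of a small increase of $\alpha$.

\begin{lemma}\label{lm:rho}
There is $K\ge1$, depending only on $\tau,\theta,\tilde\sigma,\hat\sigma,\kappa$, such that the following hold for all $\alpha\ge0$ and all integers $N\ge1$.
\begin{itemize}
\item[(a)] If $0\le j\le i\le j+N$, then
\[
\varrho_i(\alpha)+\Big(\sum_{l=j+1}^{j+N}\Delta_l^2\Big)^{1/2}\le K\big(\varrho_j(\alpha)+\sqrt N\alpha\big).
\]
\item[(b)] If $j\ge1$ and $R\ge\varrho_j(\alpha)+\Delta_j$, then
\[
\varrho_{j+N}\Big(\alpha+\frac{KR}N\Big)+\Big(\sum_{l=j+1}^{j+N}\Delta_l^2\Big)^{1/2}\le K\big(\sqrt{R\Delta_j}+\sqrt N\alpha\big).
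\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Start the ALM from any $z_j'\in\cZ$ of slope at most $\alpha$. All later slopes are at most $\alpha$. Apply \eqref{comp2} and take the infimum over $z_j'$.

(b) Start the ALM from the point $z_j':=\hat z_j$ of Lemma~\ref{lm:step}(c). Then $\delta_j\le C\Delta_j\le C\sqrt{R\Delta_j}$, and all slopes are at most $C\Delta_j$. The distance from $\hat z_j$ to the points of slope at most $\alpha$ is at most $CR$. So Lemma~\ref{lm:alm}(c) gives $\nu_{j+n}\le\alpha+CR/n$ for $n\ge1$. Consequently,
\[
\sum_{n=1}^N\frac{\nu_{j+n-1}}{\sqrt n}\le2\sqrt N\alpha+C\int_0^\infty\min\Big\{\Delta_j,\frac Rt\Big\}\frac{dt}{\sqrt t}=2\sqrt N\alpha+4C\sqrt{R\Delta_j}.
\]
The claim follows from \eqref{comp2}, because $z_{j+N}'$ has slope at most $\alpha+CR/N$.
\end{proof}

We can now prove a substitute for the monotonicity of the residuals.

\begin{proposition}\label{pr:mono}
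Every run satisfies $\Delta_k\le C\Delta_j$ for all $k\ge j\ge1$.
\end{proposition}

\begin{proof}
Fix $k>j$. For a power of two $N\le k-j$, call the pair $(N,\alpha)$ \emph{good} if
\[
\varrho_{k-N}(\alpha)\le2K\sqrt N\alpha .
\]
By Lemma~\ref{lm:step}(c), there is $\alpha_0\le C\Delta_j$ with $\varrho_j(\alpha_0)\le\alpha_0$. If $N$ is the largest power of two not exceeding $k-j$, then $j\le k-N\le j+N$. So $(N,\alpha_0)$ is good, by Lemma~\ref{lm:rho}(a).

Let $N_0:=(6K^2)^4$. We claim that if $(N,\alpha)$ is good and $N\ge N_0$, then $(N/2,\alpha^+)$ is good, where
\[
\alpha^+:=\big(1+12K^3/\sqrt N\big)\alpha .
\]
Put $R:=3K^2\sqrt N\alpha$. Lemma~\ref{lm:rho}(a) gives
\begin{equation}\label{good}
\varrho_i(\alpha)+\Big(\sum_{l=k-N+1}^k\Delta_l^2\Big)^{1/2}\le R\qquad(k-N\le i\le k).
\end{equation}
Hence some $i$ with $k-N<i\le k-3N/4$ satisfies $\Delta_i\le2R/\sqrt N$, as well as $\varrho_i(\alpha)+\Delta_i\le R$. Apply Lemma~\ref{lm:rho}(b) from the index $i$, with window length $N':=k-N/2-i\in[N/4,N/2]$. Since $\alpha+KR/N'\le\alpha^+$, we find
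\[
\varrho_{k-N/2}(\alpha^+)\le K\big(\sqrt2RN^{-1/4}+\sqrt{N/2}\,\alpha\big)=K\sqrt{N/2}\,\alpha\big(6K^2N^{-1/4}+1\big)\le2K\sqrt{N/2}\,\alpha^+ .
\]
This proves the claim.

The product of the factors $1+12K^3/\sqrt N$ over all powers of two is finite. Repeated halving therefore leads to a good pair $(N,\alpha)$ with $N<N_0$ and $\alpha\le C\Delta_j$. Inequality \eqref{good} holds for every good pair, and it gives $\Delta_k\le3K^2\sqrt{N_0}\,\alpha\le C\Delta_j$.
\end{proof}

\subsection{Last-iterate convergence rate of Algorithm 1}

From here on, the statements are for arbitrary $h>0$. The first one is an analogue, for the inexact method, of the regularizing effect of gradient flows \cite{Br}.

\begin{theorem}[Last-iterate rate]\label{th:last}
Under Assumptions 1 and 2, every run satisfies
\begin{equation}\label{reg}
\Delta_k\le C\Big(\nu(z')+\frac{\norm{z_0-z'}_M}{k}\Big)\qquad\text{for all }z'\in\cZ\text{ and }k\ge1 .
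\end{equation}
In particular, the residuals $u_k\in\partial f(\tx_k)-A^*\tg_k$, $v_k\in\partial g(y_k)-B^*\tg_k$ and $w_k=A\tx_k+By_k-b$ satisfy
\begin{equation}\label{last}
\max\{\norm{u_k},\norm{v_k},\norm{w_k}\}\le\frac{C\sqrt{\lambda_Md_0}}{k}\qquad(k\ge1),
\end{equation}
where $\lambda_M$ is the largest eigenvalue of $M$.
\end{theorem}

\begin{proof}
Let $h=1$. For $k=1$, \eqref{reg} is Lemma~\ref{lm:step}(b), so let $k\ge2$. Put $\alpha:=\nu(z')+\norm{z_0-z'}_M/k$. By Proposition~\ref{pr:mono}, it suffices to find $i\le k$ with $\Delta_i\le C\alpha$. We may thus assume that $\Delta_i>\alpha$ for $1\le i\le k$.

Since $\varrho_0(\alpha)\le k\alpha$, Lemma~\ref{lm:rho}(a) gives $\varrho_i(\alpha)+\Delta_i\le R:=2Kk\alpha$ for $1\le i\le k$. Lemma~\ref{lm:rho}(b) then yields
\[
0<S_i:=\sum_{l=i}^k\Delta_l^2\le R\Delta_i+2K^2(R\Delta_i+k\alpha^2)\le Ck\alpha\Delta_i .
\]
Hence $\alpha>0$ and, for $i<k$,
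\[
\frac1{S_{i+1}}-\frac1{S_i}\ge\frac{\Delta_i^2}{S_i^2}\ge\frac{c}{k^2\alpha^2}.
\]
Summing over $i\le\lfloor k/2\rfloor$, we get $S_{\lfloor k/2\rfloor+1}\le Ck\alpha^2$. This sum has at least $k/2$ terms, so one of them is at most $C\alpha^2$. This proves \eqref{reg}. For \eqref{last}, let $z'$ range over the saddle points and use $\norm{r_k}\le\sqrt{\lambda_M}\norm{z_k-z_{k-1}}_M\le C\sqrt{\lambda_M}\Delta_k$, which is valid for every $h$.
\end{proof}

\begin{remark}
Under Assumption~2, residuals of size $\rho$ are therefore reached after $\cO(1/\rho)$ iterations and kept from then on. The general bound of \cite[Theorem~2.12]{AG} is $\cO(1/\rho^2)$, for the best iterate. For the standard ADMM with one strongly convex function and an injective matrix in the other block, \eqref{last} gives the order $1/k$ without the restriction on the penalty made in \cite{DY,ZAK}. A large penalty only affects the constant.
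\end{remark}

\subsection{A lower bound on every problem}

We now follow a single ALM sequence for all time. The term $X_i$ in \eqref{comp1}, which comes from the intermediate multiplier update, costs a logarithmic factor in \eqref{comp2}. The proof below removes this factor by showing that the $X_i$ almost telescope.

\begin{theorem}[Comparison with the ALM]\label{th:main}
Let Assumptions 1 and 2 hold, and consider any run. Let $z_k'=(s_k',\xi_k)$ be generated by the ALM with penalty $h=(\tau+\theta)\beta$ and $\xi_0=\gamma_0$. Then
\begin{equation}\label{main1}
\sup_{k\ge1}\norm{z_k-z_k'}_M^2+\sum_{k\ge1}\norm{\ts_k-s_k'}_P^2+\sup_{k\ge1}k\Delta_k^2\le C\cE_0,
\end{equation}
and, for every $k\ge1$,
\begin{equation}\label{main2}
|\Theta(\gamma_k)-\Theta(\xi_k)|\le C\min\Big\{\frac{\cE_0}{\sqrt k},\frac{\sqrt{\cE_0d_0}}{k}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $h=1$. We use Proposition~\ref{pr:comp} with $j=1$, and define $a_i$ and $\psi_i$ by the same formulas for $i=1$ as well.

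\emph{Step 1: the residuals.} By Lemma~\ref{lm:alm}(a),(b),
\begin{equation}\label{nus}
\sum_{i\ge1}\nu_i^2\le2\cE_0,\qquad\nu_k^2\le2\cE_0/k .
\end{equation}
The point $s_1'$ minimizes $\cL_1(\cdot,\gamma_0)$, and $\cL_1(s^*,\gamma_0)=F_{\rm opt}$. So \eqref{def:kappa} gives $\norm{s_1'-s^*}_P^2\le2\kappa\Theta(\gamma_0)$. Hence $\norm{z_0-z_1'}_M^2\le C\cE_0$, and Lemma~\ref{lm:step}(a),(b) yields
\[
\Delta_1^2+\delta_1^2+a_1^2\le C\cE_0 .
\]
By \eqref{comp2}, \eqref{nus} and the Cauchy--Schwarz inequality, $\delta_k^2\le C\cE_0(1+\log k)$. For $k\ge2$, apply \eqref{reg} to the tail that starts at $l:=\lfloor k/2\rfloor$, with $z'=z_l'$. This gives
\[
\Delta_k^2\le C\nu_l^2+C\cE_0(1+\log k)/k^2 .
\]
In view of \eqref{nus}, we conclude that
\begin{equation}\label{dels}
\sum_{i\ge1}\Delta_i^2\le C\cE_0,\qquad\Delta_k^2\le C\cE_0/k .
\end{equation}

\emph{Step 2: the sum of the $X_i$.} For $i\ge1$, put $\pi_i:=v_i+B^*\tg_i\in\partial g(y_i)$ and $\pi_i':=B^*\xi_i\in\partial g(y_i')$. Consider the Bregman distances
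\[
D_i:=g(y_i')-g(y_i)-\inner{\pi_i}{y_i'-y_i}.
\]
By convexity of $f$ and $g$, \eqref{def:psi} and Lemma~\ref{lm:step}(a),
\begin{equation}\label{Di}
0\le D_i\le\inner{\pi_i-\pi_i'}{y_i-y_i'}\le\psi_i\le C(\Delta_i+\nu_i)(\delta_i+\Delta_i)\le C\sqrt{\cE_0}\,\delta_i+C\cE_0 .
\end{equation}
For $i\ge2$, put
\[
e_i:=g(y_{i-1})-g(y_i)-\inner{\pi_i}{y_{i-1}-y_i},\qquad e_i':=g(y_{i-1}')-g(y_i')-\inner{\pi_i'}{y_{i-1}'-y_i'}.
\]
Expanding the definitions gives the identity
\begin{equation}\label{tele}
X_i=D_{i-1}-D_i+e_i-e_i'-\inner{v_i}{y_i'-y_{i-1}'}-\inner{\pi_i-\pi_{i-1}}{y_{i-1}'-y_{i-1}}.
\end{equation}
By Lemma~\ref{lm:step}(a), we have $\norm{\tg_i-\tg_{i-1}}\le C(\Delta_i+\Delta_{i-1})$ and, for every $s=(x,y)$,
\[
|\inner{v_i}{y}|=|\inner{r_i}{(0,y,0)}|\le C\Delta_i\norm s_P,\qquad|\inner{\pi_i-\pi_{i-1}}{y}|\le C(\Delta_i+\Delta_{i-1})\norm s_P .
\]
Thus the last two terms of \eqref{tele} are at most $C\Delta_i\nu_{i-1}$ and $C(\Delta_i+\Delta_{i-1})a_{i-1}$ in absolute value. Moreover,
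\begin{gather*}
0\le e_i\le\inner{\pi_i-\pi_{i-1}}{y_i-y_{i-1}}\le C(\Delta_i+\Delta_{i-1})\Delta_i,\\
0\le e_i'\le\inner{\xi_i-\xi_{i-1}}{B(y_i'-y_{i-1}')}\le C\nu_{i-1}^2 .
\end{gather*}
Let $Y_k:=(\delta_k^2+\sum_{i=1}^ka_i^2)^{1/2}$. Summing \eqref{tele}, and using \eqref{nus}, \eqref{dels}, \eqref{Di} and the Cauchy--Schwarz inequality, we obtain
\[
\Big|\sum_{i=2}^kX_i\Big|\le C\cE_0+C\sqrt{\cE_0}\,Y_k .
\]
Now \eqref{comp1} gives $Y_k^2\le C\cE_0+C\sqrt{\cE_0}\,Y_k$, so $Y_k^2\le C\cE_0$. Together with \eqref{dels}, this is \eqref{main1}.

\emph{Step 3: the gaps.} By convexity of $\Theta$, \eqref{env}, Lemma~\ref{lm:step}(c) and \eqref{main1},
\[
|\Theta(\gamma_k)-\Theta(\xi_k)|\le\max\{\norm{\nabla\Theta(\gamma_k)},\norm{\nabla\Theta(\xi_k)}\}\norm{\gamma_k-\xi_k}\le C(\Delta_k+\nu_k)\sqrt{\cE_0}.
\]
By \eqref{nus} and \eqref{dels}, $\Delta_k+\nu_k\le C\sqrt{\cE_0/k}$. By \eqref{reg} and Lemma~\ref{lm:alm}(c), $\Delta_k+\nu_k\le C\sqrt{d_0}/k$. This proves \eqref{main2}.
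\end{proof}

The theorem applies to the standard ADMM as well, so the two methods can be compared through the ALM.

\begin{corollary}[Comparison with the standard ADMM]\label{cor:admm}
Let Assumptions 1 and 2 hold, and consider a run of Algorithm~1. Let $\bar\gamma_1,\bar\gamma_2,\dots$ be the multipliers of the standard ADMM with penalty $\bar\beta$ and the same initial point. Then, for every $k\ge1$,
\[
|\Theta(\gamma_k)-\Theta(\bar\gamma_{\bar k})|\le\frac{C\cE_0}{\sqrt k},\qquad\text{where }\ \bar k:=\Big\lceil\frac{(\tau+\theta)\beta}{\bar\beta}\,k\Big\rceil .
\]
Here $C$ may also depend on the ratio $h/\bar\beta$.
\end{corollary}

\begin{proof}
We do not normalize $h$, and we mark the quantities of the standard ADMM with a bar. We have $\bar P\preceq CP$ and $\Theta_{\bar\beta}\le\max\{1,h/\bar\beta\}\Theta$. Hence $\bar\cE_0\le C\cE_0$, and one can take $\bar\kappa\le C$. Let $\xi_i$ and $\bar\xi_i$ be the ALM multipliers with penalties $h$ and $\bar\beta$, both starting at $\gamma_0$. By \eqref{main1},
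\[
\norm{\gamma_k-\xi_k}^2+\norm{\bar\gamma_{\bar k}-\bar\xi_{\bar k}}^2\le Ch\cE_0 .
\]

We compare the two ALM sequences by the classical argument for implicit Euler schemes (cf.\ \cite{NSV}). Let $\xi(t)$ and $\bar\xi(t)$ be the piecewise linear curves with $\xi(ih)=\xi_i$ and $\bar\xi(i\bar\beta)=\bar\xi_i$. For $(i-1)h<t<ih$, we have $-\dot\xi(t)\in\partial\Theta_0(\xi_i)$ and $\norm{\xi(t)-\xi_i}\le h\norm{\dot\xi(t)}$, and similarly for $\bar\xi$. Monotonicity of $\partial\Theta_0$ gives
\[
\frac12\frac{d}{dt}\norm{\xi-\bar\xi}^2\le\max\{h,\bar\beta\}\big(\norm{\dot\xi}+\norm{\dot{\bar\xi}}\big)^2\quad\text{almost everywhere.}
\]
By Lemma~\ref{lm:alm}(b), $\int_0^\infty(\norm{\dot\xi}^2+\norm{\dot{\bar\xi}}^2)\,dt\le C\cE_0$. Since $|hk-\bar\beta\bar k|\le\bar\beta$, it follows that $\norm{\xi_k-\bar\xi_{\bar k}}^2\le Ch\cE_0$. Therefore
\begin{equation}\label{close}
\norm{\gamma_k-\bar\gamma_{\bar k}}^2\le Ch\cE_0 .
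\end{equation}

For any $\gamma$, put $w:=\nabla\Theta(\gamma)$ and $\bar w:=\nabla\Theta_{\bar\beta}(\gamma)$. Monotonicity of $\partial\Theta_0$ gives $\inner{w-\bar w}{hw-\bar\beta\bar w}\le0$. Thus $(\norm w-\norm{\bar w})(h\norm w-\bar\beta\norm{\bar w})\le0$, and so $\norm w\le\max\{1,\bar\beta/h\}\norm{\bar w}$. Lemma~\ref{lm:step}(c) and \eqref{main1}, applied to both runs, now give
\[
\norm{\nabla\Theta(\gamma_k)}^2+\norm{\nabla\Theta(\bar\gamma_{\bar k})}^2\le\frac{C\cE_0}{hk}.
\]
The claim follows from this bound, \eqref{close} and the convexity of $\Theta$.
\end{proof}

\begin{remark}\label{rem:main}
(a) Take $\bar\beta=h$, so that $\bar k=k$. If Algorithm~1 reaches the gap $\varepsilon\cE_0$ at iteration $k$, then the standard ADMM with penalty $h$ has gap at most $(\varepsilon+C/\sqrt k)\cE_0$ at the same iteration. This holds however the errors in Step~1 are chosen. Taking $\bar\beta=\beta$ instead, we see that $k$ iterations of Algorithm~1 are worth $\lceil(\tau+\theta)k\rceil$ standard iterations, up to the same remainder.

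(b) The quantity $\cE_0$ does not involve the distance from $\gamma_0$ to the dual solutions. By \eqref{close}, the two methods stay within $C\sqrt{h\cE_0}$ of each other however far their multipliers travel.

(c) The bounds apply from any iteration $j$ on, with $\cE_j$ in place of $\cE_0$ and the comparison method started at $z_j$. They are informative when the gap remains comparable to $\cE_j$ for many iterations. They do not compare the rates in a phase of fast linear convergence.

(d) The constant in \eqref{main1} must depend on $\kappa$. Take $f(x)=\mu x^2/2$, $g=0$, the constraint $y-x=0$ and $z_0=(1,1,0)$. Then $s_k'=0$ for all $k$, and $\cE_0$ does not depend on $\mu>0$. As $\mu\to0$, each iterate of the error-free method tends to $z_0$. So the series in \eqref{main1} is unbounded.
\end{remark}

\subsection{The worst case and the optimality of the bounds}

Theorem~\ref{th:main} transfers the exact worst-case constant of the ALM to Algorithm~1. We state the result in terms of
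\[
d_1:=\inf_{z^*\in T^{-1}(0)}\norm{z_1-z^*}_M^2+\eta_1,
\]
the first value of the Lyapunov function in \eqref{fejer}. By Lemma~\ref{lm:step}(a),(b), we have $d_1\le Cd_0$.

\begin{theorem}[Worst-case dual gap]\label{th:const}
Under Assumptions 1 and 2, every run satisfies
\[
\Theta(\gamma_k)\le\frac{d_1}{4k}\big(1+Ck^{-1/3}\big)\qquad(k\ge1).
\]
\end{theorem}

\begin{proof}
Let $h=1$, fix a saddle point $z^*$, and put $d:=\norm{z_1-z^*}_M^2+\eta_1$. By \eqref{fejer}, $\norm{z_j-z^*}_M^2\le d$ for all $j\ge1$. In particular, $\Theta(\gamma_k)\le Cd$, which settles the case $k<27$.

Let $k\ge27$ and $j:=\lceil k^{2/3}\rceil\le k/2$. Applying \eqref{reg} to the tail that starts at $z_1$, we get $\Delta_j\le C\sqrt d/j$. By \eqref{sm} and Lemma~\ref{lm:step}(a),(c),
\[
\norm{\ts_j-s^*}_P^2\le\kappa\big(\inner{r_j}{\tz_j-z^*}+\norm{w_j}^2\big)\le\frac{Cd}j,\qquad
\Theta(\gamma_j)\le\norm{\nabla\Theta(\gamma_j)}\norm{\gamma_j-\gamma^*}\le\frac{Cd}j .
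\]
Hence $\cE_j\le Cd/j$. By \eqref{def:M},
\[
\norm{\gamma_j-\gamma^*}\le\norm{z_j-z^*}_M+C\norm{s_j-s^*}_P\le\sqrt d\,(1+C/\sqrt j).
\]
Apply \eqref{main2} to the tail that starts at $z_j$, and bound the gap of the ALM by Lemma~\ref{lm:alm}(c). This yields
\[
\Theta(\gamma_k)\le\frac{\norm{\gamma_j-\gamma^*}^2}{4(k-j)}+\frac{C\sqrt{\cE_jd}}{k-j}\le\frac{d\,(1+C/\sqrt j)}{4(k-j)}\le\frac d{4k}\big(1+Ck^{-1/3}\big).
\]
It remains to take the infimum over $z^*$.
\end{proof}

As for the proximal point method \cite{THG}, a piecewise linear example in one variable shows that the bounds are tight. For $R,\varepsilon>0$, consider
\begin{equation}\label{ex}
\min_{x,y\in\R}\Big\{\frac12x^2+R\max\{\varepsilon-y,0\}: y=0\Big\},
\end{equation}
so that $A=0$, $B=1$ and $b=0$. Its only saddle point is $z^*=(0,0,-R)$. Condition \eqref{def:kappa} holds with
\[
\kappa=\max\{1,\;G,\;(H+(1-\tau)\beta)/h\},
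\]
which does not depend on $R$ or $\varepsilon$.

\begin{proposition}\label{pr:ex}
Fix the parameters of Algorithm~1, with scalar $G$ and $H$, and let $k$ be sufficiently large.
\begin{itemize}
\item[(a)] Let $\varepsilon=1$, $R=2hk$ and $z_0=(0,1,0)$. Then every run on \eqref{ex} satisfies
\[
\Theta(\gamma_k)\ge\frac{d_1}{4k}\Big(1-\frac Ck\Big),\qquad\min_{1\le i\le k}|w_i|\ge\frac{\sqrt{d_0/h}}{2k}\Big(1-\frac Ck\Big).
\]
\item[(b)] Let $\tau+\theta>1$, $H=0$, $\varepsilon=1/\sqrt k$, $R=3h\sqrt k$ and $z_0=(0,0,h)$. Then the ALM and the standard ADMM with penalty $h$ generate the same multipliers $\xi_i$, and every run of Algorithm~1 on \eqref{ex} satisfies
\[
\Theta(\xi_k)-\Theta(\gamma_k)\ge\frac{\tau+\theta-1}{4}\,\frac{\cE_0}{\sqrt k}.
\]
\end{itemize}
\end{proposition}

\begin{proof}
We have $\partial g(\varepsilon)=[-R,0]$, and $\partial g(y)=\{0\}$ for $y>\varepsilon$. Also $\Theta_0(\xi)=\varepsilon(R+\xi)$ on $[-R,0]$. So \eqref{env} gives
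\begin{equation}\label{exgap}
\Theta(\gamma)=\varepsilon(R+\gamma)-h\varepsilon^2/2\qquad\text{whenever }\gamma-h\varepsilon\in[-R,0].
\end{equation}
Since $A=0$, the pairs $(y_i,\gamma_i)$ do not depend on the choices in Step~1. They are determined by
\[
\gamma_{i-1}-\tau\beta y_{i-1}-\beta y_i-H(y_i-y_{i-1})\in\partial g(y_i),\qquad\gamma_i=\gamma_{i-1}-\tau\beta y_{i-1}-\theta\beta y_i .
\]

(a) If $k\ge2/(\tau+\theta)$, then $-(i-1)h-(1+\tau)\beta\in[-R,0]$ for $1\le i\le k$. By induction, $w_i=y_i=1$ and $\gamma_i=-ih$ for these $i$. By \eqref{exgap}, $\Theta(\gamma_k)=h(k-1/2)$. From \eqref{def:M} we get $|d_0-4hk^2|\le Chk$. The point $z_0$ lies in $\cZ$ and has slope $\sqrt h$. So Lemma~\ref{lm:step}(a),(b) gives $\norm{z_1-z_0}_M^2+\eta_1\le Ch$, and hence $|d_1-4hk^2|\le Chk$. Both inequalities follow.

(b) The ALM and the standard ADMM coincide because $A=0$. They give $y_1'=1$ and $\xi_1=0$, and then $y_i'=\varepsilon$ for $2\le i\le k$. Thus $\xi_k=-(k-1)h\varepsilon$. Since $s_0=s^*$, \eqref{env} gives $\cE_0=\varepsilon R+h/2=7h/2$.

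Algorithm~1 gives $y_1=\tau+\theta$. We have $\beta<h$ and $\tau+\theta<2$. By induction, for $2\le i\le k$,
\[
\gamma_{i-1}-\tau\beta y_{i-1}-\beta\varepsilon=-h(\tau+\theta-1)-(i-2)h\varepsilon-\beta\varepsilon\in[-R,0],
\]
and so $y_i=\varepsilon$. Therefore $\gamma_k=\xi_k-h(\tau+\theta-1)+\tau\beta\varepsilon$. Formula \eqref{exgap} applies to both $\gamma_k$ and $\xi_k$, and it yields
\[
\Theta(\xi_k)-\Theta(\gamma_k)=\varepsilon(\xi_k-\gamma_k)\ge\frac27\Big(\tau+\theta-1-\frac1{\sqrt k}\Big)\frac{\cE_0}{\sqrt k}.
\]
This implies the claim for large $k$.
\end{proof}

\begin{remark}
Part (a) shows that the order in \eqref{last} and the constant $1/4$ in Theorem~\ref{th:const} are optimal for every admissible $(\tau,\theta,\tilde\sigma,\hat\sigma)$. For the standard ADMM, $1/4$ is the constant found in \cite{ZAK} for the ordinary dual gap under a restriction on the penalty. In part (b), $d_0=h(1+3\sqrt k)^2$, so the two terms of the minimum in \eqref{main2} have the same order and both are attained. In that example Algorithm~1 is about $(\tau+\theta-1)\sqrt k$ iterations ahead of the standard ADMM with penalty $h$.
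\end{remark}

\section{Comparison with the numerical experiments}\label{sec:num}

We report no new computations. The experiments in \cite[Section~3]{AG} solve total variation deblurring problems for six images, with $\beta=1$ and eight pairs $(\tau,\theta)$. In these problems $B=I$, so Assumption~2 holds whenever the blurring operator is invertible. Table~\ref{tab} shows the numbers of outer iterations reported there, multiplied by $\tau+\theta$.

\begin{table}[h]
\centering
\small
\caption{Outer iterations in \cite[Tables 1--6]{AG} multiplied by $\tau+\theta$, rounded to integers.}\label{tab}
\begin{tabular}{cccrrrrrr}
\toprule
$\tau$&$\theta$&$\tilde\sigma$&Baboon&Barbara&Cameraman&Clock&Einstein&Moon\\
\midrule
0.0&1.00&0.990&131&142&135&130&120&128\\
0.0&1.60&0.062&160&168&136&134&141&141\\
0.9&1.00&0.099&135&152&137&131&137&137\\
0.7&1.12&0.175&133&153&137&131&124&138\\
0.7&1.15&0.142&131&152&137&135&137&137\\
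0.7&1.18&0.107&132&154&139&132&137&137\\
0.8&1.12&0.074&146&152&136&131&136&131\\
0.8&1.15&0.040&146&154&138&131&137&131\\
\bottomrule
\end{tabular}
\end{table}

On each image, the ratio of the largest to the smallest iteration count lies between $1.76$ and $1.95$. After multiplication by $\tau+\theta$, it lies between $1.03$ and $1.23$, although $\tilde\sigma$ ranges from $0.04$ to $0.99$. This is the behavior described in Remark~\ref{rem:main}(a).

The agreement is only qualitative evidence. The experiments stop on a residual rather than on the dual gap. Moreover, a Gaussian blur makes $\kappa$ large, so our estimates do not predict these counts.

\section{Final remarks}\label{sec:fin}

For problems with a saddle point and a strongly convex augmented Lagrangian, the pointwise rate of the inexact symmetric proximal ADMM improves to $\cO(1/k)$ at the last iterate, and no further in the worst case. On each such problem, the dual gap agrees with that of the standard ADMM with penalty $(\tau+\theta)\beta$ up to $\cO(\cE_0/\sqrt k)$. Up to this remainder, the acceleration parameters amount to a change of penalty, and the relative errors neither help nor hurt.

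The results concern constant parameters and count outer iterations only. We have not determined how the constants depend on $\kappa$, or whether the term $k^{-1/3}$ in Theorem~\ref{th:const} is optimal.

\end{document}
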